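# Stationary sequences and dual solutions in Banach spaces with and without separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider convex problems with a Banach parameter space $Y$ that satisfy the Attouch–Brézis condition. Cominetti showed that stationary sequences of the dual problem are minimizing. In finite dimension they also approach the dual solution set, and we study how much of this survives for the weak\* topology. If $Y$ is weakly compactly generated, every stationary sequence is weak\* asymptotic to a sequence of dual solutions. This fails for some problem in every nonseparable dual of a separable space. We then characterize the problems for which a single map, playing the role of the projection, supplies these solutions for all stationary sequences. Such a map always exists if $Y$ is separable. It fails to exist for some problem whenever $Y$ has an uncountable biorthogonal system, for instance in a nonseparable Hilbert space. Whether its existence for all problems characterizes separability depends on the axioms of set theory: it does under Martin's Maximum, and we construct a counterexample under Jensen's diamond principle.

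**Keywords:** Convex duality, Attouch–Brézis condition, stationary sequences, weak\* convergence, biorthogonal systems.

## 1. Introduction

This paper examines how far one can improve a result of Cominetti (1994) on stationary sequences for the dual of a convex minimization problem.

Let $X$ and $Y$ be real Banach spaces, and pair $Y$ with its topological dual $Y^*$. A closed proper convex function $\varphi$ on $X\times Y$ gives the marginal function $v(y):=\inf_x\varphi(x,y)$ and the dual problem

$$(D)\qquad \inf\{v^*(y^*):y^*\in Y^*\},$$

with solution set $S(D)$. We call the problem *qualified* if $v(0)$ is finite and the condition of Attouch and Brézis (1986) holds:

$$(H)\qquad E:=\mathbb R_+\operatorname{dom}(v)\ \text{ is a closed subspace of } Y.$$

To specify the subspace we speak of an *$E$-problem* in $Y$. Put

$$g(y^*):=\inf\{\|y\|: y\in Y,\ y\in\partial v^*(y^*)\}.$$

A sequence $\{y_k^*\}$ is *stationary* if $g(y_k^*)\to0$.

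In finite dimension, Auslender, Cominetti and Crouzeix (1993), Thm. 3.1, proved that stationary sequences of a qualified problem are minimizing and satisfy

$$d(y_k^*,S(D))\to0. \tag{1}$$

Cominetti (1994), Prop. 4.3, extended the first conclusion to Banach spaces. In place of (1), he obtained only that the restrictions of the $y_k^*$ to $E$ have weak\* cluster points, which solve a reduced dual problem.

Property (1) cannot be guaranteed when $E$ is infinite dimensional (Proposition 2.5). It is therefore natural to keep its form and weaken the topology. This can be done in two ways, which would be equivalent for the norm.

DEFINITION 1.1 *A stationary sequence $\{y_k^*\}$ is* shadowed *if there are $s_k\in S(D)$ with $y_k^*-s_k\to0$ weak\*. A map $r:Y^*\to S(D)$ is a* rounding map *if $y_k^*-r(y_k^*)\to0$ weak\* for every stationary sequence.*

No continuity or measurability is required of $r$.

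In §2 we reduce both properties to questions about bounded subsets of a dual space, and we isolate the obstruction behind most of our counterexamples.

In §3 we show that stationary sequences of qualified problems are always shadowed when $Y$ is weakly compactly generated. If $Y$ is the dual of a separable space, they are always shadowed exactly when $Y$ is separable. In $L^\infty$, they are shadowed in all $E$-problems exactly when $E$ is finite dimensional.

In §4 we characterize the existence of a rounding map by a property of $v$. We show that in a reflexive space all $E$-problems have rounding maps exactly when $E$ is separable. Under Martin's Maximum, the spaces in which all qualified problems have rounding maps are precisely the separable ones.

In §5 we show that this last statement cannot be proved in ZFC, by constructing a nonseparable space with this property under Jensen's principle $\diamondsuit$.

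We know of no earlier study of these two properties, but they have relatives in Banach space theory. When $S(D)$ is a subspace, shadowing amounts to extending $c_0$-valued operators, as in Sobczyk (1941) and Correa and Tausk (2013). The proofs of Theorems 3.1 and 4.2(a) use the nearest point argument of Veech (1971). This linear theory does not govern rounding maps, which can fail to exist even in Hilbert space. The closest result we know in that direction is due to Avilés and Marciszewski (2015), who rule out extension operators between concentric balls of a nonseparable Hilbert space in the weak topology. The space in §5 follows the method of Ostaszewski (1976) and of Kunen (see Negrepontis, 1984). We add to it a system of retractions, from which the rounding maps are built.

We write $h_A(y):=\sup_{a\in A}\langle a,y\rangle$ for support functions, $E^\perp$ for annihilators, and $v'(0;\cdot)$ for the directional derivative at $0$.

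## 2. Reduction to bounded sets of functionals

By Cominetti (1994), Thm. 3.1 and its proof, in a qualified problem $v|_E$ is continuous at $0$ and $S(D)=\partial v(0)\ne\emptyset$. Fix $\rho,\kappa>0$ such that $v$ is finite and $\kappa$-Lipschitz on $\{y\in E:\|y\|<\rho\}$. By the Hahn–Banach theorem, $v$ is subdifferentiable at these points. Note that $v^*$, $g$ and $S(D)$ are invariant under translation by $E^\perp$.

LEMMA 2.1 *If $g(y^*)<\rho$, then $\|y^*|_E\|\le\kappa$ and*

$$\langle y^*,z\rangle\le v(z)-v(0)+2\kappa\, g(y^*)\qquad\text{for all } z\in Y. \tag{2}$$

*In particular, $g(y^*)=0$ if and only if $y^*\in S(D)$.*

PROOF. Let $y\in\partial v^*(y^*)$ with $\|y\|<\rho$. The invariance of $v^*$ gives $y\in E$. Hence $v^{**}(y)=v(y)$ and $y^*\in\partial v(y)$. It follows that $\|y^*|_E\|\le\kappa$ and

$$\langle y^*,z\rangle\le v(z)-v(y)+\langle y^*,y\rangle\le v(z)-v(0)+2\kappa\|y\|.$$

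Now take the infimum over $y$. ∎

DEFINITION 2.2 *Let $Z$ be a Banach space, let $A_1,A_2,\dots$ be nonempty subsets of $Z^*$ with bounded union, and let $S\subset Z^*$ be nonempty, convex and weak\* compact.*

*We say that $\{A_n\}$* clusters in *$S$ if $S$ contains every weak\* cluster point of every sequence $a_j\in A_{n_j}$ with $n_j\to\infty$. We say that $\{A_n\}$* can be rounded into *$S$ if there are maps $r_n:A_n\to S$ such that*

$$\sup_{a\in A_n}|\langle a-r_n(a),y\rangle|\to0\qquad\text{for every }y\in Z. \tag{3}$$

*The space $Z$ has* property $(R)$ *if the first condition always implies the second.*

By compactness and separation, $\{A_n\}$ clusters in $S$ if and only if $\limsup_n h_{A_n}\le h_S$ pointwise. The next lemma realizes every such configuration in a dual problem.

LEMMA 2.3 *Let $E$ be a closed subspace of $Y$, and let $\{A_n\}$ cluster in $S\subset E^*$. There is an $E$-problem with $S(D)=\{y^*:y^*|_E\in S\}$ in which, for each $n$ and $a\in A_n$, some $\hat a_n\in Y^*$ satisfies*

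$$g(\hat a_n)\le1/n,\qquad \|\hat a_n|_E-a\|\le1/n.$$

*Moreover, $\{A_n\}$ can be rounded into $S$ in each of the following cases:*

*(a) this problem has a rounding map;*

*(b) the sets $A_n$ are finite and all stationary sequences of this problem are shadowed.*

PROOF. Take $\varphi(x,y)=v(y)$, where $v=+\infty$ outside $E$ and

$$v(y)=\max\Big\{h_S(y),\ \sup_n\,[h_{A_n}(y)-n^{-2}]\Big\}\qquad (y\in E).$$

This function is convex and Lipschitz on $E$, with $v(0)=0$ and $v\ge h_S$.

Fix $y\in E$ and $\epsilon>0$. All but finitely many $n$ satisfy $h_{A_n}(y)\le h_S(y)+\epsilon$. The remaining terms do not contribute to $v(ty)$ when $t>0$ is small. Thus $v'(0;y)=h_S(y)$, which identifies $S(D)$.

Each $a\in A_n$ is an $n^{-2}$-subgradient of $v|_E$ at $0$. By Brøndsted and Rockafellar (1965), it lies within $1/n$ of a subgradient of $v|_E$ at a point of norm at most $1/n$. Let $\hat a_n$ extend that subgradient to $Y$.

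In case (a), set $r_n(a)=r(\hat a_n)|_E$. A failure of (3) would give a stationary sequence on which $r$ fails. In case (b), list the $\hat a_n$ in order of increasing $n$. They form one stationary sequence, and the restrictions to $E$ of the shadowing solutions define the maps $r_n$. ∎

PROPOSITION 2.4 *Every qualified problem in $Y$ has a rounding map if and only if $Y$ has property $(R)$.*

PROOF. Necessity is Lemma 2.3 with $E=Y$.

For sufficiency, (2) shows that the sets $A_n=\{a\in Y^*:\|a\|\le\kappa,\ g(a)<\rho/n\}$ cluster in $\{s\in S(D):\|s\|\le\kappa\}$. Take maps $r_n$ satisfying (3).

If $0<g(y^*)<\rho$, let $n$ be the largest integer with $g(y^*)<\rho/n$. By Lemma 2.1 and the Hahn–Banach theorem, $y^*=a+z^*$ with $a\in A_n$ and $z^*\in E^\perp$. Put $r(y^*)=r_n(a)+z^*$. Let $r$ be the identity on $S(D)$, and give it any value in $S(D)$ where $g\ge\rho$. Then (3) shows that $r$ is a rounding map. ∎

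We can now dispose of norm convergence. The negative part below also follows from Borwein and Fabian (1993).

PROPOSITION 2.5 *Property* (1) *holds for all stationary sequences of all $E$-problems if and only if $\dim E<\infty$.*

PROOF. The distance from $y^*$ to $S(D)$ equals the distance from $y^*|_E$ to $\partial(v|_E)(0)$. If $\dim E<\infty$, (1) therefore follows from Lemma 2.1 and compactness.

Otherwise, take finite dimensional subspaces $F_0\subsetneq F_1\subsetneq\cdots$ of $E$. Choose unit functionals $a_n\in E^*$ that vanish on $F_{n-1}$ and have norm one on $F_n$. The singletons $\{a_n\}$ cluster in the unit ball of $(\bigcup F_n)^\perp$. Lemma 2.3 gives a stationary sequence whose $n$-th term is at distance at least $1-1/n$ from $S(D)$. ∎

For distinct $\sigma,\tau\in\{0,1\}^{\mathbb N}$, let $n(\sigma,\tau)\ge1$ be the first index at which they differ.

LEMMA 2.6 *Let $\Sigma\subset\{0,1\}^{\mathbb N}$ be uncountable, let $y_\sigma\in E$ for $\sigma\in\Sigma$, and let the nonempty sets $A_n\subset E^*$ have bounded union. Suppose that, for some $n_0$ and all distinct $\sigma,\tau\in\Sigma$:*

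*(i) $\limsup_n\sup_{a\in A_n}|\langle a,y_\sigma-y_\tau\rangle|\le1$;*

*(ii) if $n(\sigma,\tau)\ge n_0$, some $a\in A_{n(\sigma,\tau)}$ satisfies $|\langle a,y_\sigma-y_\tau\rangle|>3/2$.*

*Then $\{A_n\}$ clusters in a set into which it cannot be rounded.*

PROOF. Fix a closed ball centered at $0$ that contains all the $A_n$. Let $S$ consist of its elements $s$ with $|\langle s,y_\sigma-y_\tau\rangle|\le1$ for all $\sigma,\tau$. By (i), $\{A_n\}$ clusters in $S$.

Suppose (3) holds. For each $\sigma$ choose $N(\sigma)\ge n_0$ such that

$$|\langle a-r_n(a),y_\sigma\rangle|\le1/4\qquad(n\ge N(\sigma),\ a\in A_n).$$

Infinitely many $\sigma$ share one value $N$, and two of them satisfy $n:=n(\sigma,\tau)\ge N$. Every $a\in A_n$ then has $|\langle a,y_\sigma-y_\tau\rangle|\le1+\frac14+\frac14$, contrary to (ii). ∎

## 3. Shadowing by dual solutions

Weakly compactly generated spaces include all separable and all reflexive spaces.

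THEOREM 3.1 *If $Y$ is weakly compactly generated, every stationary sequence of a qualified problem is shadowed.*

PROOF. For large $k$ write $y_k^*=a_k+z_k^*$, with $\|a_k\|\le\kappa$ and $z_k^*\in E^\perp$. By (2), the set $Q$ of weak\* cluster points of $\{a_k\}$ lies in $S(D)$.

By Amir and Lindenstrauss (1968), the dual ball with its weak\* topology is homeomorphic to a weakly compact subset of some $c_0(\Gamma)$. The weak\* closure of $\{a_k\}$ is therefore a compact metrizable space. In a compatible metric, let $q_k\in Q$ be nearest to $a_k$. Their distance tends to $0$, and each $y\in Y$ is uniformly continuous on this compact space. Hence $a_k-q_k\to0$ weak\*, and we take $s_k=q_k+z_k^*$. ∎

The next theorem applies, for example, to $L^\infty(0,1)$ and to the space of measures on $[0,1]$. Its counterexample has $E=Y$, so the dual problem is even inf-compact.

THEOREM 3.2 *Let $Y=Z^*$ with $Z$ a separable Banach space. All stationary sequences of all $Y$-problems are shadowed if and only if $Y$ is separable.*

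PROOF. In view of Theorem 3.1, suppose $Y$ is nonseparable. For a finite binary word $t$, let $\chi_t$ be the indicator of the set of sequences that extend $t$. Stegall (1975), Thm. 1, provides $y_\sigma\in Y$ for $\sigma\in\{0,1\}^{\mathbb N}$, and a bounded family $z_t\in Z$, such that

$$\sup_\sigma|\langle y_\sigma,z_t\rangle-\chi_t(\sigma)|\to0\qquad\text{as the length } |t|\to\infty.$$

Put $A_n=\{z_{t0}-z_{t1}:|t|=n-1\}\subset Z\subset Y^*$.

If $n>n(\sigma,\tau)$, a word of length $n-1$ is extended by at most one of $\sigma,\tau$. This gives condition (i) of Lemma 2.6. If $t$ is the longest common initial word of $\sigma$ and $\tau$, then $\chi_{t0}-\chi_{t1}$ takes the values $1$ and $-1$ at these two points. This gives (ii). The sets $A_n$ are finite, so Lemma 2.3(b) completes the proof. ∎

In $L^\infty$, passing from the norm to the weak\* topology gains no subspace beyond those of Proposition 2.5.

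THEOREM 3.3 *Let $E$ be a closed subspace of $Y=L^\infty(\mu)$, with $\mu$ $\sigma$-finite. All stationary sequences of all $E$-problems are shadowed if and only if $\dim E<\infty$.*

PROOF. Sufficiency follows from Proposition 2.5. For necessity we use two results of Grothendieck (1953). A weak\* null sequence $\{z_n^*\}\subset Y^*$ is weakly null, and it satisfies $\langle z_n^*,y_n\rangle\to0$ for every weakly null sequence $\{y_n\}\subset Y$.

Let $F\subset E$ be closed, separable and infinite dimensional. We choose a weak\* null sequence $\{f_n\}$ in the unit ball of $F^*$ as follows.

If $F$ is not reflexive, that ball is weak\* sequentially compact but not weakly sequentially compact. We may then take $\{f_n\}$ not weakly null.

If $F$ is reflexive, take unit functionals $f_n$ that vanish on the first $n$ terms of a dense sequence, and unit vectors $u_n\in F$ with $\langle f_n,u_n\rangle=1$. After passing to a subsequence, $u_n\to u$ weakly and $\langle f_n,u_n-u\rangle\to1$.

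In either case, no weak\* null sequence $\{z_n^*\}\subset Y^*$ satisfies $\|z_n^*|_F-f_n\|\to0$.

Extend the $f_n$ to $E$ with the same norms. The extensions cluster in the unit ball of $F^\perp\subset E^*$. Lemma 2.3 gives an $E$-problem whose dual solutions vanish on $F$, and a stationary sequence with $\|y_n^*|_F-f_n\|\to0$. If $\{s_n\}$ shadowed it, $z_n^*=y_n^*-s_n$ would contradict the preceding paragraph. ∎

## 4. Rounding maps

Even in $\ell^2$, the metric projection onto $S(D)$ need not be a rounding map. To see this, apply Lemma 2.3 with $S$ the unit ball and $A_n=\{e_1+e_{n+1}\}$. The differences between the resulting stationary sequence and its projections tend weakly to $(1-1/\sqrt2)e_1$.

The existence of some rounding map is equivalent to a property of Egorov type for the difference quotients of $v$.

THEOREM 4.1 *A qualified problem has a rounding map if and only if there are open convex sets $W_1\subset W_2\subset\cdots$ with union $Y$, and numbers $t_m>0$, such that*

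$$\frac{v(t_my)-v(0)}{t_m}\le v'(0;y)+1\qquad\text{for all }y\in W_m\cap E. \tag{4}$$

PROOF. Given a rounding map $r$, set

$$C_m=\{y:\|y\|\le m,\ |\langle y^*-r(y^*),y\rangle|\le1\text{ whenever }g(y^*)\le1/m\}.$$

These sets are closed, convex, symmetric and increasing. They cover $Y$, since a point outside their union would produce a stationary sequence on which $r$ fails. By Baire's theorem they are eventually neighborhoods of $0$. Their interiors $W_m$ cover $Y$, because $y$ is the midpoint of $0$ and $2y$.

Take $0<t_m<\min\{\rho/m,1/m^2\}$. For $y\in W_m\cap E$, choose $y^*\in\partial v(t_my)$. Then $g(y^*)\le1/m$, so the left side of (4) is at most

$$\langle y^*,y\rangle\le\langle r(y^*),y\rangle+1\le v'(0;y)+1.$$

Conversely, we may assume $0\in W_1$. Choose $\epsilon_m\downarrow0$ strictly, with $\epsilon_m<\rho$ and $2\kappa\epsilon_m\le t_m$. If $g(y^*)\le\epsilon_m$, then (2) and (4) give $\langle y^*,y\rangle\le v'(0;y)+2$ on $W_m$, the right side being $+\infty$ outside $E$.

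The conjugate of $v'(0;\cdot)$ is the indicator of $S(D)$, and the indicator of $W_m$ is continuous at $0$. Fenchel's duality theorem therefore yields $s\in S(D)$ with $\langle y^*-s,\cdot\rangle\le2$ on $W_m$. Put $r(y^*)=s$ when $\epsilon_{m+1}<g(y^*)\le\epsilon_m$. Let $r$ be the identity on $S(D)$ and constant where $g>\epsilon_1$.

For any $y$ and $\lambda>0$, both $\pm\lambda y$ eventually belong to $W_m$. Every stationary sequence thus satisfies $\limsup_k|\langle y_k^*-r(y_k^*),y\rangle|\le2/\lambda$, and we let $\lambda\to\infty$. ∎

A *biorthogonal system* in $E$ is a family $(y_i,f_i)\in E\times E^*$ with $\langle f_i,y_i\rangle=1$ and $\langle f_i,y_j\rangle=0$ for $i\ne j$.

THEOREM 4.2 *(a) If $Y$ is separable, every qualified problem has a rounding map.*

*(b) If a closed subspace $E$ of $Y$ has an uncountable biorthogonal system, some $E$-problem has no rounding map.*

PROOF. (a) Let $\{A_n\}$ cluster in $S$. Metrize the weak\* topology on a closed ball containing these sets, and let $r_n(a)$ be a point of $S$ nearest to $a$. By compactness, the supremum over $A_n$ of the distance to $S$ tends to $0$. Uniform continuity gives (3), and Proposition 2.4 applies.

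(b) After passing to a subfamily, we may assume that the functionals are bounded and that the system is indexed by an uncountable $\Sigma\subset\{0,1\}^{\mathbb N}$. Put

$$A_n=\{0\}\cup\{f_\sigma-f_\tau:\sigma,\tau\in\Sigma,\ n(\sigma,\tau)=n\}.$$

The number $|\langle f_{\sigma'}-f_{\tau'},y_\sigma-y_\tau\rangle|$ equals $2$ if $\{\sigma',\tau'\}=\{\sigma,\tau\}$, and is at most $1$ otherwise. Lemmas 2.6 and 2.3(a) apply. ∎

COROLLARY 4.3 *If $Y$ is reflexive, all $E$-problems have rounding maps if and only if $E$ is separable.*

PROOF. A separable $E$ lies in a separable subspace $F$ that is the range of a bounded projection $Q$ (Amir and Lindenstrauss, 1968). Restrict the problem to $F$ and take a rounding map $r_F$ there. Then

$$r(y^*)=y^*+\big(r_F(y^*|_F)-y^*|_F\big)\circ Q$$

is a rounding map for the original problem.

If $E$ is nonseparable, every countable biorthogonal system $(y_i,f_i)$ in $E$ can be extended. Indeed, for $N=\bigcap\ker f_i$, reflexivity identifies $(E/N)^*$ with the closed span of the $f_i$. So $E/N$ is separable, and $N$ contains a vector outside the closed span of the $y_i$. The Hahn–Banach theorem supplies the new functional. A maximal system is therefore uncountable, and Theorem 4.2(b) applies. ∎

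Thus, in every nonseparable reflexive space, there is a problem in which each stationary sequence is shadowed but no single map shadows them all.

Todorcevic (2006) proved that, under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system. Theorem 4.2 then gives the following.

COROLLARY 4.4 *Assume Martin's Maximum. All qualified problems in a Banach space $Y$ have rounding maps if and only if $Y$ is separable.*

## 5. A nonseparable space with rounding maps

We construct a space $Y=C_0(\Omega)$ with property $(R)$. For countable ordinals $\beta$ put $\Lambda_\beta=\{\beta\}\times\mathbb N$. Let $\Omega_\alpha=\bigcup_{\beta<\alpha}\Lambda_\beta$ and $\Omega=\Omega_{\omega_1}$.

A *tower of height* $\alpha$, where $1\le\alpha\le\omega_1$, consists of a locally compact Hausdorff topology on $\Omega_\alpha$ and maps $\pi_\beta:\Omega\to\Omega$ such that, for every $\beta<\alpha$:

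- (T1) $\Omega_\beta$ is open, and $\pi_\beta$ maps $\Omega_\beta$ into $\Lambda_\beta$ and fixes all other points;
- (T2) $V_\xi:=\pi_\beta^{-1}(\xi)$ is compact and open for every $\xi\in\Lambda_\beta$;
- (T3) for $\gamma<\beta$, the subset $N(\gamma,\beta):=\{\zeta:\pi_\beta\pi_\gamma\zeta\ne\pi_\beta\zeta\}$ of $\Omega_\gamma$ is compact.

The sets $V_\xi$, $\xi\in\Lambda_\beta$, form an open partition of $\Omega_{\beta+1}$. So $\pi_\beta$ is locally constant there, and compact subsets of $\Omega_{\beta+1}$ meet $\Lambda_\beta$ in finite sets. Every compact set lies in some $\Omega_{\beta+1}$ with $\beta<\alpha$, and is therefore countable. Consequently $C_0(\Omega_\alpha)^*=\ell^1(\Omega_\alpha)$. When $\alpha$ is countable, the compact open sets form a countable base.

LEMMA 5.1 *In a tower of height $\alpha$, each $\pi_\gamma:\Omega_\alpha\to\Omega_\alpha$, $\gamma<\alpha$, is continuous and proper.*

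PROOF. The indicators of the sets $V_\xi$ separate the points of the one-point compactification, so they generate its topology. It suffices to show that $\pi_\gamma^{-1}(V_\xi)$ is compact and open for $\xi\in\Lambda_\beta$.

This set is empty if $\beta<\gamma$, and equals $V_\xi$ if $\beta=\gamma$. If $\beta>\gamma$, its symmetric difference with $V_\xi$ lies in $N(\gamma,\beta)$. That difference is closed and open in $\Omega_\gamma$, where $\pi_\gamma$ and $\pi_\beta$ are locally constant. It is thus compact and open. ∎

Let $P_\gamma$ be the adjoint of $y\mapsto y\circ\pi_\gamma$, which takes a measure to its image under $\pi_\gamma$. We shall use that

$$y-y\circ\pi_\gamma\in C_0(\Omega_\gamma)\qquad\text{for } y\in C_0(\Omega_\alpha). \tag{5}$$

Consider a tower of countable height $\delta$, and a sequence $\{(F_k,G_k)\}$ of pairs of disjoint finite subsets of $\Omega_\delta$. Call the sequence *free* if, for every compact $C\subset\Omega_\delta$ and every $\gamma<\delta$, infinitely many $k$ satisfy

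$$(F_k\cup G_k)\cap C=\emptyset,\qquad \pi_\gamma(F_k)\cap\pi_\gamma(G_k)=\emptyset.$$

LEMMA 5.2 *Suppose a rule assigns countably many free sequences to each tower of countable height. Then there is a tower of height $\omega_1$ such that, for each $\delta$, every sequence assigned to its initial part of height $\delta$ has the following property:*

*$(P)$ for all open sets $U,U'$, neither contained in $\Omega_\delta$, infinitely many $k$ satisfy $F_k\subset U$ and $G_k\subset U'$.*

PROOF. Start with $\Omega_1$ discrete and $\pi_0$ the identity. We maintain $(P)$ for the open subsets of the space built so far. The property is vacuous at height $\delta$. At limit heights we take the union, with the earlier spaces open, and this preserves $(P)$.

Suppose the tower has been built up to a countable height $\alpha$. We must define $\pi_\alpha$ and the topology of $\Omega_{\alpha+1}$.

*Step 1: earlier sequences remain free.* Consider a sequence assigned at height $\delta<\alpha$, a compact $C\subset\Omega_\alpha$, and $\gamma<\alpha$. Choose $\beta$ with $\max\{\gamma,\delta\}\le\beta<\alpha$ and $C\subset\Omega_{\beta+1}$. Take two distinct points of $\Lambda_\beta\setminus C$. They are fixed by $\pi_\gamma$, so they have open neighborhoods that miss $C$ and have disjoint images under $\pi_\gamma$. By $(P)$, the sequence is free at height $\alpha$. We have also shown that $\Omega_\alpha\setminus C\not\subset\Omega_\delta$.

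*Step 2: invariant sets.* Let $\Gamma\subset\alpha$ be finite and nonempty, with maximum $\beta$. Call a set $H$ *$\Gamma$-invariant* if $\pi_\gamma^{-1}(H)=H$ for all $\gamma\in\Gamma$. Call it *$\Gamma$-admissible* if, in addition, it is compact and open and contains $N(\gamma,\beta)$ for all $\gamma\in\Gamma\setminus\{\beta\}$.

Every compact $C$ lies in a $\Gamma$-admissible set. To see this, enlarge $C$ to contain these sets $N(\gamma,\beta)$. Let $H=\pi_\beta^{-1}(O)$, where $O$ is a compact open set containing $\pi_\beta\big(C\cup\bigcup_{\gamma\in\Gamma}\pi_\gamma C\big)$. If $\zeta\in C$, both $\zeta$ and $\pi_\gamma\zeta$ lie in $H$. If $\zeta\notin C$, they have the same image under $\pi_\beta$. So $H$ is invariant, and it is compact and open by Lemma 5.1.

Next, if $H$ is $\Gamma$-admissible and $O$ is a compact open set disjoint from $H$, then $\pi_\beta^{-1}(O)$ is disjoint from $H$ and is $\Gamma$-invariant. This holds because $H$ is invariant and $\pi_\beta\pi_\gamma=\pi_\beta$ outside $H$.

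*Step 3: definition of $\pi_\alpha$.* A *task* consists of a sequence assigned at some height $\delta\le\alpha$ and an ordered pair of targets. A *target* is either a point of $\Lambda_\alpha$ or a compact open subset of $\Omega_\alpha$ not contained in $\Omega_\delta$. At least one of the two targets must be a point. List the countably many tasks so that each occurs infinitely often.

Choose nonempty finite sets $\Gamma_n\uparrow\alpha$. We build increasing $\Gamma_n$-admissible sets $H_n$, with $H_n$ containing the first $n$ points of an enumeration of $\Omega_\alpha$. Give $\pi_\alpha$ a constant value in $\Lambda_\alpha$ on $H_1$. Given $H_n$, treat the $n$-th task as follows.

Suppose first that the targets are points $\xi,\eta$, and let $\beta=\max\Gamma_n$. By freeness, choose $k\ge n$ such that $F_k$ and $G_k$ miss $H_n$ and have disjoint images under $\pi_\beta$. Choose a compact open $O\supset\pi_\beta(F_k)$ that misses $H_n\cup\pi_\beta(G_k)$. Put $W=\pi_\beta^{-1}(O)$ and take $H_{n+1}\supset H_n\cup W\cup G_k$. Define

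$$\pi_\alpha=\xi\ \text{ on } W,\qquad \pi_\alpha=\eta\ \text{ on } H_{n+1}\setminus(H_n\cup W).$$

Suppose instead that the targets are a set $U$ and a point $\eta$, so that $\delta<\alpha$. By $(P)$ and Step 1, there is $k\ge n$ with $F_k\subset U$ and $G_k\cap H_n=\emptyset$. Take $H_{n+1}\supset H_n\cup G_k$, and set $\pi_\alpha=\eta$ on $H_{n+1}\setminus H_n$. The remaining case is symmetric. If there are no tasks, let $\pi_\alpha$ be constant on $\Omega_\alpha$.

The resulting map is locally constant on $\Omega_\alpha$. The pieces introduced after $H_n$ are all $\Gamma_n$-invariant. So for $\gamma\in\Gamma_n$, the closed set $N(\gamma,\alpha)$ lies in $H_n$, which proves (T3).

For $\xi\in\Lambda_\alpha$, make $V_\xi$ the one-point compactification of $V_\xi\cap\Omega_\alpha$. Let $\Omega_{\alpha+1}$ be the topological sum of these spaces. This gives (T1) and (T2).

Finally, consider an open subset of $\Omega_{\alpha+1}$ not contained in $\Omega_\delta$. Either it contains a set target, or it contains $V_\xi\setminus H_n$ for some $\xi\in\Lambda_\alpha$ and all large $n$. For two sets of the first kind, $(P)$ holds by induction. In the other cases it holds because the corresponding task was treated infinitely often. ∎

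Write $e_\xi$ for the unit mass at $\xi$. Suppose $\mu_k,\nu_k\ge0$ are supported in $F_k,G_k$ respectively, with $\|\mu_k\|\to c^+$ and $\|\nu_k\|\to c^-$. Then $(P)$ implies that

$$c^+e_\xi-c^-e_\eta\ \text{ is a weak* cluster point of }\{\mu_k-\nu_k\}\quad\text{for all }\xi,\eta\notin\Omega_\delta. \tag{6}$$

From now on assume $\diamondsuit$. We specify the rule to be used in Lemma 5.2.

*Limit heights.* Let $\mathcal P$ be the set of pairs of disjoint finite subsets of $\Omega$, and let $\mathcal P_\delta$ consist of the pairs lying in $\Omega_\delta$. The principle $\diamondsuit$ provides sets $\mathcal D_\delta\subset\mathcal P_\delta$ such that every $\mathcal Q\subset\mathcal P$ satisfies $\mathcal Q\cap\mathcal P_\delta=\mathcal D_\delta$ for some $\delta$ in any given closed unbounded subset of $\omega_1$. At a limit height $\delta$, assign one free sequence of members of $\mathcal D_\delta$, if there is one.

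*Successor heights.* Since $\diamondsuit$ implies the continuum hypothesis, we can list all sequences $\{A_n\}$ of nonempty countable subsets of the unit ball of $\ell^1(\Omega)$ in type $\omega_1$, each uncountably often. At height $\alpha+1$, consider the $\alpha$-th sequence. Assign nothing unless all its functionals are supported in $\Omega_{\alpha+1}$. If they are, set

$$K=\{d\in\ell^1(\Omega_{\alpha+1}):\|d\|\le2,\ P_\alpha d=0\}.$$

In this tower and in any extension of it, $K$ is a ball of $\ker P_\alpha$, and so is weak\* compact. By (5), its weak\* topology is that of pointwise convergence on the separable space $C_0(\Omega_\alpha)$. This topology is therefore metrizable and does not depend on the extension.

Let $B$ be the unit ball of $\ell^1(\Lambda_\alpha)$, with the topology of pointwise convergence. Define the *type* of $a\in\bigcup A_n$ by

$$\theta(a)=\big(a-P_\alpha a,\ P_\alpha a,\ \|(P_\alpha a)^+\|,\ \|(P_\alpha a)^-\|\big)\in K\times B\times[0,1]^2.$$

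In this compact metrizable space, let $T$ be the set of limits of sequences $\theta(a_j)$ with $a_j\in A_{n_j}$ and $n_j\to\infty$. For $\theta=(d,b,p^+,p^-)\in T$, put

$$c^\pm=p^\pm-\|b^\pm\|\ge0.$$

These numbers are the masses that escape to infinity in $\Lambda_\alpha$.

Choose a countable $T_0\subset T$ that is dense for the finer, still separable metrizable, topology in which $B$ carries the norm. For each $\theta\in T_0$, choose a sequence $\{a_j\}$ as above with $\theta(a_j)\to\theta$. Let finite sets $J_j$ increase to $\Lambda_\alpha$ so slowly that $\|(P_\alpha a_j-b)1_{J_j}\|\to0$. Then $u_j:=(P_\alpha a_j)1_{\Lambda_\alpha\setminus J_j}$ satisfies

$$\|P_\alpha a_j-b-u_j\|\to0,\qquad\|u_j^\pm\|\to c^\pm. \tag{7}$$

Choose finite subsets $F_j,G_j$ of the supports of $u_j^+,u_j^-$, each omitting mass at most $1/j$. These sets are disjoint and eventually miss each compact subset of $\Omega_{\alpha+1}$. Every $\pi_\gamma$ with $\gamma\le\alpha$ fixes them pointwise. Hence $\{(F_j,G_j)\}$ is free. Assign these sequences, one for each $\theta\in T_0$.

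Let $Y=C_0(\Omega)$ for the tower given by Lemma 5.2.

LEMMA 5.3 *Every bounded $A\subset Y^*$ lies in the weak\* closed convex hull of a countable subset of $A$.*

PROOF. Otherwise, recursion and separation give $a_i\in A$ and unit vectors $y_i$, $i<\omega_1$, with $\langle a_i,y_i\rangle>\sup_{j<i}\langle a_j,y_i\rangle$. Pass to an uncountable subfamily on which the gaps exceed some $3\epsilon>0$. Replace each $a_i$ by a finitely supported rational vector within $\epsilon$ of it. The strict inequalities persist.

By the $\Delta$-system lemma and a further refinement, we may assume that $a_i=z+\mu_i-\nu_i$. Here $z$ is fixed, and $\mu_i,\nu_i\ge0$ have fixed norms $c^+,c^-$ and disjoint finite supports $F_i,G_i$. The sets $F_i\cup G_i$ are pairwise disjoint, so only countably many of them meet any given $\Omega_\gamma$ with $\gamma<\omega_1$.

Let $\mathcal Q=\{(F_i,G_i):i<\omega_1\}$. There is a closed unbounded set of limit ordinals $\delta$ such that, for each $\gamma<\delta$, some pair of $\mathcal Q$ lies in $\Omega_\delta\setminus\Omega_\gamma$. For such a $\delta$, the set $\mathcal Q\cap\mathcal P_\delta$ contains a free sequence. Choose one such $\delta$ with $\mathcal Q\cap\mathcal P_\delta=\mathcal D_\delta$. Then some sequence $\{(F_{i_k},G_{i_k})\}$ was assigned at height $\delta$.

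Take $i>\sup_k i_k$ with $F_i\cup G_i$ disjoint from $\Omega_\delta$. The vector $a_i$ is a convex combination of vectors $z+c^+e_\xi-c^-e_\eta$ with $\xi,\eta\notin\Omega_\delta$. By (6), these are cluster points of $\{a_{i_k}\}$. This contradicts the separation by $y_i$. ∎

LEMMA 5.4 *If the sets $A_n\subset Y^*$ are countable and $\{A_n\}$ clusters in $S$, then it can be rounded into $S$.*

PROOF. After scaling, $\{A_n\}$ was treated at some height $\alpha+1$. We use the notation of that stage. By (6) and (7), every $\theta=(d,b,p^+,p^-)\in T_0$ satisfies

$$d+b+c^+e_\xi-c^-e_\eta\in S\qquad(\xi,\eta\notin\Omega_{\alpha+1}).$$

This extends to all $\theta\in T$ by density in the finer topology. Members of $Y$ have countable support, so $0$ is in the weak\* closure of these $e_\xi$. Since $S$ is weak\* closed and convex,

$$d+b+\mu-\nu\in S \tag{8}$$

whenever $\mu,\nu\ge0$ are supported outside $\Omega_{\alpha+1}$, with $\|\mu\|\le c^+$ and $\|\nu\|\le c^-$.

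Fix a compatible metric on $K$ and an integer $m\ge1$. For each $\theta\in T$, choose a finite $J=J_\theta\subset\Lambda_\alpha$ that contains the first $m$ points of $\Lambda_\alpha$ and satisfies $\|b1_{\Lambda_\alpha\setminus J}\|<1/m$. Let $O_\theta$ be the open neighborhood of $\theta$ consisting of the points $(d',b',q^+,q^-)$ with

$$\operatorname{dist}(d',d)<1/m,\qquad\|(b'-b)1_J\|<1/m,\qquad q^\pm<p^\pm+1/m.$$

By compactness, there is $n_m$ such that $\theta(A_n)\subset\bigcup_{\theta\in T}O_\theta$ for all $n\ge n_m$. We may take the $n_m$ strictly increasing.

Let $n_m\le n<n_{m+1}$ and $a\in A_n$. Choose $\theta\in T$ with $\theta(a)\in O_\theta$, and put $u=(P_\alpha a)1_{\Lambda_\alpha\setminus J}$. Then

$$\|u^\pm\|\le p^\pm+\tfrac1m-\big(\|b^\pm\|-\tfrac2m\big)=c^\pm+\tfrac3m.$$

The measures $P_{\alpha+1}u^+$ and $P_{\alpha+1}u^-$ are supported in $\Lambda_{\alpha+1}$. Scale them down, removing mass at most $3/m$ from each, to obtain $\mu,\nu$ as in (8). Define

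$$r_n(a)=d+b+\mu-\nu\in S.$$

Then

$$a-r_n(a)=\big[(a-P_\alpha a)-d\big]+\big[u-P_{\alpha+1}u\big]+w,\qquad\|w\|\le8/m.$$

Fix $y\in Y$. The value of the first bracket at $y$ tends to $0$ as $m\to\infty$, uniformly in $a$, because $y$ is uniformly continuous on $K$.

The second bracket has value $\langle u,y-y\circ\pi_{\alpha+1}\rangle$. By (5), the function $y-y\circ\pi_{\alpha+1}$ lies in $C_0(\Omega_{\alpha+1})$, so it tends to $0$ along $\Lambda_\alpha$. Since $\|u\|\le1$ and $u$ vanishes at the first $m$ points of $\Lambda_\alpha$, this value also tends to $0$ uniformly. Defining $r_n$ arbitrarily for $n<n_1$, we obtain (3). ∎

THEOREM 5.5 *Assume $\diamondsuit$. There is a nonseparable Banach space $Y$ in which every qualified problem has a rounding map.*

PROOF. The indicators of the sets $V_\xi$ form an uncountable $1$-separated subset of $Y=C_0(\Omega)$, so $Y$ is nonseparable. By Proposition 2.4, it remains to verify $(R)$.

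Let $\{A_n\}$ cluster in $S$. By Lemma 5.3, choose countable $A_n'\subset A_n$ whose weak\* closed convex hull contains $A_n$. Lemma 5.4 gives maps $r_n':A_n'\to S$ satisfying (3).

Let $G_n\subset Y^*\times S$ be the weak\* closed convex hull of the graph of $r_n'$. It is compact, so its first projection contains $A_n$. For $a\in A_n$, choose $r_n(a)$ with $(a,r_n(a))\in G_n$. For every $y\in Y$ we then have

$$\sup_{a\in A_n}|\langle a-r_n(a),y\rangle|\le\sup_{a\in A_n'}|\langle a-r_n'(a),y\rangle|\to0.\qquad∎$$

REMARK. The principle $\diamondsuit$ holds in the constructible universe (Jensen, 1972). Martin's Maximum is consistent relative to a supercompact cardinal (Foreman, Magidor and Shelah, 1988). Granted that consistency, the equivalence in Corollary 4.4 is independent of ZFC. No other result of §§2–4 uses an additional axiom.
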